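# Gossiped Multi-Kernel Learning Reveals the Loss It Does Not Send

Claude

*Autonomous unpublished manuscript*

**Abstract.** In gossiped and quantized online multi-kernel learning, nodes exchange model updates but no loss values. When their data differ, they appear unable to tell which kernel is best for the network. This letter shows that, for stationary streams, the messages already contain this information. With $J$ nodes and learning rate $\eta$, the broadcasts of any one node determine the network risk of every kernel, up to a common constant, with error $O(\sqrt{\eta/J})$. This order is optimal. Selecting kernels accordingly gives network regret $O((JT)^{2/3})$ over $T$ rounds, and no prediction rule does better with a fixed learning rate. With restarts and an increasing learning rate, the same recursion achieves $O(\sqrt T\ln T)$, even for non-smooth losses.

## I. Introduction

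Sensors that learn a common model often observe different parts of their environment. A kernel that suits one sensor can then be a poor choice for the network. The usual remedy in Online Multi-Kernel Learning (OMKL) is to exchange loss values.

Ortega and Jafarkhani [1] train one model per kernel with the hidden-state gossip of [2], and count the absence of loss messages as an advantage. Each node weights the kernels by its own losses and is scored on its own samples. If it is scored on the samples of the whole network, as is customary in decentralized learning [3], these weights can have linear regret (Section IV). This letter asks whether the messages that are sent determine the losses that are not.

They do. We estimate the risk from squared distances between past values of one hidden state. The estimate needs no samples and no knowledge of the features or the cost function, so a passive listener can also compute it. We find its optimal accuracy, the resulting regret, and a learning-rate schedule that restores square-root regret.

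Among earlier OMKL methods, [4]–[6] transmit losses or weights computed from them, while [7] keeps the weights local and proves a guarantee on local data. Li et al. [6] show that such guarantees need no collaboration unless computation is limited. Recent results on compressed decentralized learning [8], [9] concern a single convex model. They would apply if all kernels were merged into one model, as in [10], but merging changes the messages and gives neither a single kernel nor the risk of each. To our knowledge, no sub-linear network regret was known for separately trained kernels without loss exchange.

Our starting point is the identity $F(\theta(0))-F(\theta(\tau))=\int_0^\tau\|\dot\theta\|^2$ for gradient flows [11]. Related path integrals, computed with access to gradients, appear in [12], [13]. Applied to consecutive stochastic iterates, this identity has a bias that does not vanish with the learning rate. To remove it, we borrow the use of iterates as comparators from [11], [14], averaging over shifted grids from [15], and a coupling from [16].

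## II. Problem formulation

Consider $J$ nodes on a connected graph and $P$ kernels. Kernel $p$ has a fixed Random Feature map $z_p:\mathbb R^d\to\mathbb R^{2D}$ with $\|z_p(x)\|=1$. In each round, Node $j$ receives a sample from a distribution $\mathcal D_j$. For a cost $\mathcal C$, define
$$
\mathcal R(f)=\frac1J\sum_{j=1}^J\mathbb E_{(x,y)\sim\mathcal D_j}\,\mathcal C(f(x),y),\qquad F_p(\theta)=\mathcal R(\theta^\top z_p).
$$
Let $F_p^*=\min F_p$ and $G_p=F_p(0)-F_p^*$. The value $F_p(0)=\mathcal R(0)$ is common to all kernels, and is $\ln2$ for the logistic cost. Thus, the best kernel has the largest $G_p$.

We omit $p$ when the kernel is fixed. For each kernel, the algorithm of [1] starts from $\theta_1^j=h_1^j=0$ and runs
$$
\begin{aligned}
h_{t+1}^j&=h_t^j+Q(\theta_t^j-h_t^j),\\
\theta_{t+1}^j&=\theta_t^j-\eta_tg_t^j+\gamma\sum_iw'_{ij}(h_{t+1}^i-h_{t+1}^j),
\end{aligned}\tag{1}
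$$
with $\eta_t=\eta$. Here, $g_t^j$ is a subgradient at $\theta_t^j$ of the cost of the current sample; we take no regularizer. Node $j$ broadcasts only the outputs of the quantizer $Q$, whose running sum is the hidden state $h_t^j$.

Before the samples of round $t$ arrive, Node $i$ chooses a predictor $f_t^i$. Its network regret is
$$
\mathrm{Reg}_T^i=J\sum_{t=1}^T\Big(\mathbb E\,\mathcal R(f_t^i)-\min_pF_p^*\Big).
$$

Let $\theta_t$ and $g_t$ be the averages of $\theta_t^j$ and $g_t^j$ over $j$. Gossip preserves averages, so $\theta_{t+1}=\theta_t-\eta_tg_t$. We write $\mathbb E_t$ for expectation given the history before round $t$, and set $\zeta_t=g_t-\mathbb E_tg_t$.

## III. Algorithm and Regret Analysis

Algorithm 1 leaves the recursion and messages of [1] unchanged and replaces only the kernel weights. It uses the checkpoints and cutoff
$$
t_0=1,\qquad t_{k+1}=t_k+m_k,\qquad m_k=\lceil\eta^{1/3}(t_k+1/\eta)\rceil,\qquad t^*=\sqrt J\,\eta^{-3/2}.
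$$

> **Algorithm 1: Fixed learning rate, round $t$ at Node $i$**
>
> 1. Let $n$ be the largest index with $t_n\le\min\{t,t^*\}$.
> 2. For all $p$, set $\displaystyle\hat G_{p,n}=\sum_{k<n}\frac{\|h^i_{p,t_{k+1}}-h^i_{p,t_k}\|^2}{\eta m_k}$.
> 3. Predict with $(\theta^i_{\hat p,t})^\top z_{\hat p}$, where $\hat p$ is the first maximizer of $\hat G_{p,n}$.
> 4. Execute (1) for all kernels.

For a general schedule, define the decreasing clock $u_t=(1+\sum_{s<t}\eta_s)^{-1}$. Let $t(u)$ be the round with $u_{t+1}<u\le u_t$. For $0<\varepsilon\le1/4$, our second estimate is
$$
\tilde G=\int_{2\varepsilon}^1q(u)\,\|h^i_{t(u-\varepsilon)}-h^i_{t(u)}\|^2\,du,\qquad q(u)=\frac{u(u-\varepsilon)}{\varepsilon^2}.\tag{2}
$$
This integral is a finite weighted sum. With $\rho$ as in Assumption 3 below, put
$$
\Lambda=\frac{4\sqrt J}{\gamma\rho},\qquad \alpha=\frac{\varepsilon^2}{\Lambda\ln(1/\varepsilon)},\qquad R=2\lceil\log_2P\rceil+3.
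$$

> **Algorithm 2: Increasing learning rate, epoch $k=2,3,\ldots$ at Node $i$**
>
> 1. Set $\varepsilon=2^{-k}$. Throughout the epoch, predict with the previous epoch's output, or with $0$ if $k=2$.
> 2. Run (1) from zero $R+1$ times. Each run lasts $t(\varepsilon)$ rounds and uses $\eta_t=\alpha(1+\alpha)^{t-1}$.
> 3. Let $\hat p$ maximize the median of (2) over the first $R$ runs.
> 4. Output kernel $\hat p$ with the $\eta_t$-weighted average of $\theta^i_{\hat p,t}$ over the last run.

The analysis uses the following assumptions.

**Assumption 1.** Samples are independent across nodes and rounds. The distributions $\mathcal D_j$ are arbitrary but do not change with time.

**Assumption 2.** The cost is convex and $L$-Lipschitz in its first argument. Each $F_p$ has a minimizer of norm at most $B$.

**Assumption 3.** The matrix $W'=(w'_{ij})$ is symmetric and doubly stochastic, with spectral gap at least $\rho\in(0,1]$. The quantizer uses fresh randomness and satisfies
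$$
\mathbb E\|Q(v)-v\|^2\le(1-\delta)\|v\|^2\tag{3}
$$
for some $\delta\in(0,1]$. The gossip step is fixed, with $0<\gamma\le\rho\delta/24$.

**Assumption 4.** The derivative of the cost in its first argument is $K$-Lipschitz.

**Theorem 1.** *Under Assumptions 1–4, there is $\eta_0>0$ such that, for $\eta\le\eta_0$, every node, every kernel, and $t_n\le t^*$,*
$$
\mathbb E\Big|\hat G_{p,n}-\big(\mathcal R(0)-F_p(\theta_{p,t_n})\big)\Big|\le L\sqrt{\frac{\eta G_p}{J}}+\frac{3KL^2\eta^2t_n}{J}+O(\eta^{5/9}).\tag{4}
$$
*Moreover, Algorithm 1 satisfies*
$$
\mathrm{Reg}_T^i\le\frac{10JB^2}{\eta}+\big(9B^2+4KL^2+LB\sqrt{2K\ln P}\big)\,T\sqrt{J\eta}.\tag{5}
$$
*The threshold $\eta_0$ and the implied constant depend only on $L,K,B,\Lambda,J,P$.*

The middle term of (4) is at most $3KL^2\sqrt{\eta/J}$. For large $T$, the choice $\eta=(J/T^2)^{1/3}$ gives regret $O((JT)^{2/3})$. The constants in (5) involve neither the graph, the quantizer, nor the dimensions.

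**Theorem 2.** *Let $J\ge2$, let Assumption 3 hold, and suppose that (3) holds without the expectation. Fix a node $i$, and let it choose its predictors by any rule from its own past samples and all past gradients and messages in the network. There is an absolute constant $c>0$ such that, for every fixed $\eta\le c/(J\Lambda^2)$, some instance with two kernels has*
$$
\mathrm{Reg}_T^i\ge c\big(J\min\{T,1/\eta\}+T\sqrt{J\eta}\big).\tag{6}
$$
*Likewise, every estimate of $G_1$ has expected error at least $c\sqrt{\eta/J}$ on some instance. For large $T$, every fixed $\eta\in(0,1]$ has worst-case regret at least $c(JT)^{2/3}$. All these instances satisfy Assumptions 1, 2, and 4 with $L=2$, $K=1$, $B=5$.*

Theorem 2 covers exact communication. It also covers the quantizer used in [1], whose $M>\sqrt{2D}$ levels give error at most $\|v\|/M$ in each coordinate.

**Theorem 3.** *Under Assumptions 1–3, Algorithm 2 satisfies, for an absolute constant $C$,*
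$$
\mathrm{Reg}_T^i\le C(B^2+L^2)\,J\sqrt{\Lambda T\ln(2P)}\,\ln(2T).
$$

All three proofs use Lemma 1, a consensus estimate of the kind in [2]. Lemma 2 relates displacement to risk. Lemma 3 then leads to Theorem 1, and Lemma 4 to Theorem 3. Theorem 2 is proved in Section IV.

**Lemma 1.** *If $\eta_t$ is non-decreasing, then $\|\theta_t^j-\theta_t\|$ and $\|h_t^j-\theta_t\|$ are at most $\Lambda L\eta_t$ in root mean square. If (3) holds surely, so do these bounds.*

*Proof.* Stack the node variables into matrices $\Theta_t,H_t$ and the gradients into $\Gamma_t$. Put $A=I-W'$ and $E_t=\Theta_t-H_{t+1}$. Then $\|A\|_2\le2$ and
$$
\begin{aligned}
\Theta_{t+1}&=(I-\gamma A)\Theta_t+\gamma AE_t-\eta_t\Gamma_t,\\
\Theta_{t+1}-H_{t+1}&=(I+\gamma A)E_t-\gamma A\Theta_t-\eta_t\Gamma_t.
\end{aligned}
$$
Measure matrices by the root mean square of the Frobenius norm, or by its supremum in the sure case. Let $r_t=2\sqrt JL\eta_t/(\gamma\rho)$. We show by induction that $\|\Theta_t-\mathbf1\theta_t^\top\|\le r_t$ and $\|E_t\|\le\rho r_t/4$. Both quantities vanish at $t=1$.

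The next disagreement is at most $(1-\gamma\rho)r_t+\gamma\rho r_t/2+\gamma\rho r_t/2=r_t$. Also,
$$
\|\Theta_{t+1}-H_{t+1}\|\le\frac{\rho r_t}{4}\Big(1+\frac{12\gamma}{\rho}\Big)\le\frac{\rho r_t}{4}\Big(1+\frac\delta2\Big).
$$
Multiplying by $\sqrt{1-\delta}\le1-\delta/2$ bounds $\|E_{t+1}\|$ and closes the induction. Both distances in the lemma are therefore at most $2r_t$. ∎

**Lemma 2.** *For non-decreasing $\eta_t$, there are variables $\nu_r\ge0$ with $\mathbb E\nu_r\le5\Lambda L^2\eta_r^2$ such that, simultaneously for all $w$ and $s\le t$,*
$$
\|\theta_t-w\|^2-\|\theta_s-w\|^2\le\sum_{r=s}^{t-1}\Big[2\eta_r\big(F(w)-F(\theta_r)\big)-2\eta_r\zeta_r^\top(\theta_r-w)+\nu_r\Big].\tag{7}
$$
*In addition, $\mathbb E\|\theta_t-\mathbb E_s\theta_t\|^2\le6\Lambda L^2\sum_{r=s}^{t-1}\eta_r^2$.*

*Proof.* Let $\chi_r=J^{-1}\sum_j\|\theta_r^j-\theta_r\|$. Convexity and the Lipschitz bound, applied at each node, give
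$$
(\mathbb E_rg_r)^\top(\theta_r-w)\ge F(\theta_r)-F(w)-2L\chi_r.\tag{8}
$$
Expanding $\|\theta_r-\eta_rg_r-w\|^2$ proves (7) with $\nu_r=\eta_r^2L^2+4\eta_rL\chi_r$.

Next, let $\theta'$ be a run that shares the history before round $s$ and then continues independently. Add (8) for the two runs, each with the other's iterate as $w$. The values of $F$ cancel, so $\mathbb E\|\theta_r-\theta'_r\|^2$ grows by at most $12\Lambda L^2\eta_r^2$ in round $r$. The variance in the statement is half of $\mathbb E\|\theta_t-\theta'_t\|^2$. ∎

We now fix $\eta$ and a checkpoint $t_n\le t^*$. For vector sequences indexed by $t<t_n$, let $\langle a,b\rangle=\eta\sum_ta_t^\top b_t$ and $\|a\|_\eta^2=\langle a,a\rangle$. Let $\Pi$ be the orthogonal projection that averages over each block $[t_k,t_{k+1})$.

**Lemma 3.** *Let Assumption 4 hold and $\eta\le\min\{1,1/K\}$. Let $\theta_t^\circ$ be exact gradient descent on $F$ from $\theta_1^\circ=0$, and put $a_t^\circ=\nabla F(\theta_t^\circ)$ and $\Delta_t=F(\theta_t^\circ)-F^*$. Then $\Delta_t$ is non-increasing, and*
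$$
\sum_{t\ge1}\Delta_t\le\frac{B^2}{\eta},\qquad \|a^\circ\|_\eta^2\le\frac{G}{1-\eta K/2},\qquad \|(I-\Pi)a^\circ\|_\eta^2=O(\eta^{2/3}).
$$

*Proof.* For a minimizer $\theta^*$, smoothness and convexity give the standard inequalities
$$
\Delta_t-\Delta_{t+1}\ge\eta(1-\eta K/2)\|a_t^\circ\|^2,\qquad 2\eta\Delta_{t+1}\le\|\theta_t^\circ-\theta^*\|^2-\|\theta_{t+1}^\circ-\theta^*\|^2.
$$
With $\Delta_1=G\le KB^2/2$, these prove all but the last claim.

For that claim we use co-coercivity [17, Thm. 2.1.5]:
$$
(\nabla F(\theta)-\nabla F(w))^\top(\theta-w)\ge\|\nabla F(\theta)-\nabla F(w)\|^2/K.
$$
Applied to consecutive iterates, it gives $\|a_{t+1}^\circ-a_t^\circ\|^2\le\eta K(\|a_t^\circ\|^2-\|a_{t+1}^\circ\|^2)$. Compare each $a_t^\circ$ with the first term of its block, and use Cauchy–Schwarz and $\eta m_k\le2\eta^{1/3}(1+\eta t_k)$. Two summations by parts then give
$$
\begin{aligned}
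\|(I-\Pi)a^\circ\|_\eta^2&\le4K\eta^{2/3}\sum_t(1+\eta t)^2\big(\|a_t^\circ\|^2-\|a_{t+1}^\circ\|^2\big)\\
&\le4K\eta^{2/3}\Big(L^2+4\sum_t(1+\eta t)(\Delta_t-\Delta_{t+1})\Big)\\
&\le4K\eta^{2/3}(L^2+4G+4B^2).\qquad∎
\end{aligned}
$$

*Proof of Theorem 1.* Call a random variable *negligible* if its expected absolute value is $O(\eta^{5/9})$. Put
$$
X=KL^2\eta^2t_n/J\le KL^2\sqrt{\eta/J}.
$$
Write $g_t=a_t+\zeta_t+b_t$, where $a_t=\nabla F(\theta_t)$. Independence across nodes gives $\mathbb E_t\|\zeta_t\|^2\le L^2/J$. Lemma 1 gives $\mathbb E\|b_t\|^2=O(\eta^2)$, and hence $\mathbb E\|b\|_\eta^2=O(\eta^{3/2})$.

*Distance from exact descent.* Let $e_t=\theta_t-\theta_t^\circ$ and $\tilde a=a-a^\circ$. Co-coercivity gives $\|e_t-\eta\tilde a_t\|^2\le\|e_t\|^2-(\eta/K)\|\tilde a_t\|^2$. Therefore,
$$
\mathbb E\|e_{t+1}\|^2\le\mathbb E\|e_t\|^2-\frac\eta K\mathbb E\|\tilde a_t\|^2+\frac{\eta^2L^2}{J}+O(\eta^2)\big(\mathbb E\|e_t\|^2\big)^{1/2}+O(\eta^4).
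$$
Summing shows that $S=\max_{t\le t_n}\mathbb E\|e_t\|^2$ satisfies $S\le O(\eta^{1/2})(1+\sqrt S)$, so $S=O(\eta^{1/2})$. Substituting this back yields
$$
K\,\mathbb E\|e_{t_n}\|^2+\mathbb E\|\tilde a\|_\eta^2\le X+O(\eta^{3/4}).\tag{9}
$$
In particular, $\mathbb E\|a\|_\eta^2=O(1)$.

*The estimate.* The numbers $1+\eta t_k$ grow by a factor of at least $1+\eta^{1/3}$. Thus $n=O(\eta^{-1/3}\ln(1/\eta))$ and $\sum_k(\eta m_k)^{-1}\le2\eta^{-2/3}$. The first bound gives
$$
\mathbb E\|\Pi\zeta\|_\eta^2\le n\eta L^2/J=O(\eta^{2/3}\ln(1/\eta)).\tag{10}
$$
Replacing $h^i$ by $\theta$ in $\hat G_n$ would give exactly $\|\Pi g\|_\eta^2$. By Lemma 1 and the second bound, $\hat G_n=\|\Pi g+o\|_\eta^2$ for a sequence $o$ with $\mathbb E\|o\|_\eta^2=O(\eta^{4/3})$. Cauchy–Schwarz now shows that $\hat G_n-\|\Pi(a+\zeta)\|_\eta^2$ is negligible.

*The true decrease.* By convexity and smoothness,
$$
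F(0)-F(\theta_{t_n})=\langle a,g\rangle-V,\qquad 0\le V\le K\eta\|\zeta\|_\eta^2+K\eta\|a+b\|_\eta^2.
$$
The term $K\eta\|\zeta\|_\eta^2$ is at most $X$ plus a martingale with increments $O(\eta^2)$. Hence $V$ is at most $X$ plus a negligible variable. Also, $\langle a,b\rangle$ is negligible.

Subtracting the two expressions, we use the identity
$$
\|\Pi(a+\zeta)\|_\eta^2-\langle a,a+\zeta\rangle=Z-U+2\langle\tilde a,\Pi\zeta\rangle-\langle\tilde a,\zeta\rangle+\|\Pi\zeta\|_\eta^2,
$$
where $Z=\langle(2\Pi-I)a^\circ,\zeta\rangle$ and $U=\|(I-\Pi)a\|_\eta^2$. The last three terms are negligible. For the first and third, this follows from (9) and (10). The second is a martingale with second moment at most $\eta L^2\mathbb E\|\tilde a\|_\eta^2/J=O(\eta^{3/2})$. The error inside (4) is therefore
$$
\mathrm{err}=Z-U+V+\text{negligible},\qquad U\ge0,\quad\mathbb EU\le2X+O(\eta^{2/3}),\tag{11}
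$$
where the bound on $U$ uses Lemma 3 and (9).

The sequence $a^\circ$ is deterministic and $2\Pi-I$ is an isometry. Hoeffding's lemma, applied to each node and round, shows that $Z$ is centered and sub-Gaussian with variance proxy
$$
\frac{\eta L^2\|a^\circ\|_\eta^2}{J}\le\frac{\eta L^2G}{J(1-\eta K/2)}\le\frac{\eta KL^2B^2}{J}.
$$
This proves (4).

*Regret.* Let $p^*$ be a best kernel, and let $\Delta_t$ and $e_t$ refer to it. The choice of $\hat p$ gives
$$
F_{\hat p}(\theta_{\hat p,t_n})\le F_{p^*}(\theta_{p^*,t_n})+\max_p\mathrm{err}_p-\mathrm{err}_{p^*}.
$$
Smoothness and $\|a_t^\circ\|^2\le2K\Delta_t$ give $F_{p^*}(\theta_{p^*,t_n})-F_{p^*}^*\le2\Delta_{t_n}+K\|e_{t_n}\|^2$. By (9), (11), and the sub-Gaussian maximal inequality,
$$
\mathbb EF_{\hat p}(\theta_{\hat p,t_n})-F_{p^*}^*\le2\Delta_{t_n}+4X+LB\sqrt{2K\eta\ln P/J}+O(\eta^{5/9}).
$$

The index $\hat p$ is known before round $t_n$. Apply (7) to kernel $\hat p$, with $s=t_n$ and $w=\theta_{\hat p,t_n}$, over the rounds that use checkpoint $n$. With Lemma 1, this shows that the node's average expected risk in those rounds is at most $\mathbb EF_{\hat p}(\theta_{\hat p,t_n})+O(\eta)$.

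It remains to sum $\Delta_{t_n}$ over the rounds. For small $\eta$, a round with $4\eta^{-2/3}\le t\le t^*$ uses a checkpoint $t_n\ge t/4$. Rounds up to $t^*$ thus contribute at most $4\eta^{-2/3}G+4B^2/\eta\le5B^2/\eta$. Later rounds use $t_n\ge t^*/4$, so each contributes at most $B^2/(\eta t_n)\le4B^2\sqrt{\eta/J}$. Choosing $\eta_0$ so that the remainders are at most $B^2\sqrt{\eta/J}$ per round proves (5). ∎

Without smoothness, we bound a squared displacement from both sides by taking $w$ in (7) to be either end of the window. The clock and the weight in (2) make the two bounds telescope to nearly the same value.

**Lemma 4.** *Under Assumptions 1–3, let $\eta_t$ be positive and non-decreasing, with $\eta_t\le\alpha/u_t$, and let $N=t(\varepsilon)$. Let $\tilde\theta$ be the $\eta_t$-weighted average of $\theta_1^i,\ldots,\theta_N^i$. Then, for an absolute constant $C$,*
$$
\mathbb E|\tilde G-G|\le C(B^2+L^2)\varepsilon,\qquad \mathbb EF(\tilde\theta)-F^*\le C(B^2+L^2)\varepsilon.
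$$

*Proof.* Put $Y=B^2+L^2$, $\theta(u)=\theta_{t(u)}$, and $\phi(u)=F(\theta(u))-F^*\ge0$. Then $\phi(1)=G\le LB$ and $\eta_t=\int_{u_{t+1}}^{u_t}v^{-2}dv$. All implied constants in this proof are absolute.

We have $\sum_{t\le N}\eta_t^2\le(\alpha/\varepsilon)(2/\varepsilon)\le2/\Lambda$. Taking $w=\theta^*$ in (7) gives
$$
\mathbb E\int_\varepsilon^1\frac{\phi(v)}{v^2}\,dv\le\mathbb E\sum_{t\le N}\eta_t(F(\theta_t)-F^*)=O(Y).\tag{12}
$$
Since $\sum_{t\le N}\eta_t\ge3/(4\varepsilon)$, Jensen's inequality and Lemma 1 prove the claim about $\tilde\theta$.

*One window.* For $0<\kappa\le\varepsilon$ and $u\in[\varepsilon+\kappa,1]$, put
$$
s=t(u),\qquad t=t(u-\kappa),\qquad D_\kappa(u)=\|\theta_t-\theta_s\|^2.
$$
Since $u-\kappa\ge u/2$,
$$
\eta_r\le\frac{2\alpha}{u}\quad(s\le r\le t),\qquad \sum_{r=s}^{t-1}\eta_r\le\frac{3\varepsilon}{u^2},\qquad \|\theta_t-\theta_s\|\le\frac{3L\varepsilon}{u^2}.\tag{13}
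$$
Let $\mathcal E(u)$ stand for any variable with expected absolute value $O(\Lambda L^2\alpha\varepsilon/u^3)$. The definition of $\alpha$ gives
$$
\int_{2\varepsilon}^1q(u)\,\mathbb E|\mathcal E(u)|\,du=O(L^2\varepsilon),\qquad \int_{\varepsilon+\kappa}^1u\,\mathbb E|\mathcal E(u)|\,du=O(L^2\varepsilon^2).\tag{14}
$$
Taking $w=\theta_s$ and $w=\theta_t$ in (7) yields, respectively,
$$
D_\kappa(u)\le2\int_{u-\kappa}^u\frac{\phi(u)-\phi(v)}{v^2}\,dv-2\sum_{r=s}^{t-1}\eta_r\zeta_r^\top(\theta_r-\theta_s)+\mathcal E(u),\tag{15}
$$
$$
D_\kappa(u)\ge2\int_{u-\kappa}^u\frac{\phi(v)-\phi(u-\kappa)}{v^2}\,dv+2\sum_{r=s}^{t-1}\eta_r\zeta_r^\top(\theta_r-\mathbb E_s\theta_t)+\mathcal E(u).\tag{16}
$$
By (13) and Lemma 2, the errors absorbed here have the stated size. They are:

- the sum of the $\nu_r$;
- at most $2\eta_tL\|\theta_t-\theta_s\|$, from replacing a sum by an integral;
- at most $2\|\sum_r\eta_r\zeta_r\|\,\|\theta_t-\mathbb E_s\theta_t\|$, from replacing $\theta_t$ by $\mathbb E_s\theta_t$ in (16).

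Lemma 1, (13), and $\Lambda\alpha\le\varepsilon$ also give $\|h_t^i-h_s^i\|^2=D_\kappa(u)+\mathcal E(u)$.

*Telescoping.* Take $\kappa=\varepsilon$ and integrate (15) and (16) against $q$, extended by zero outside $[2\varepsilon,1]$. By Fubini's theorem, their first terms become $\int_\varepsilon^1k_+\phi$ and $\int_\varepsilon^1k_-\phi$, where
$$
k_+=\frac2\varepsilon\mathbf1_{[2\varepsilon,1]}-\bar q,\qquad k_-=\bar q-\frac2\varepsilon\mathbf1_{[\varepsilon,1-\varepsilon]},\qquad \bar q(v)=\frac{2}{v^2}\int_v^{v+\varepsilon}q.
$$
On $[2\varepsilon,1-\varepsilon]$, direct integration gives
$$
\bar q(v)=\frac2\varepsilon-\frac{\varepsilon}{3v^2},\qquad\text{so}\qquad k_\pm(v)=\pm\frac{\varepsilon}{3v^2}.
$$
On $[\varepsilon,2\varepsilon]$, we have $|k_\pm(v)|\le12\varepsilon/v^2$. By (12), these two ranges contribute $O(Y\varepsilon)$ in expected absolute value.

On $[1-\varepsilon,1]$, we have $\bar q(v)=2(1-v)/\varepsilon^2+O(1)$. Both $k_\pm$ are therefore $O(1/\varepsilon)$ there, with integral $1+O(\varepsilon)$. On the same range, $\phi=G+O(L^2\varepsilon)$ by (13). Consequently,
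$$
\mathbb E\Big|\int_\varepsilon^1k_\pm\phi-G\Big|=O(Y\varepsilon).\tag{17}
$$

*The noise terms.* First integrate the expectation of (15) against $u-\kappa$ over $[\varepsilon+\kappa,1]$. The coefficient of $\mathbb E\phi(v)$ is non-positive for $v<\varepsilon+\kappa$, equals $\kappa^2/v^2$ on $[\varepsilon+\kappa,1-\kappa]$, and is at most $4\kappa$ beyond that. Hence (12) and (14) give
$$
\int_{2\varepsilon}^1u\,\mathbb ED_\kappa(u)\,du=O(Y\varepsilon^2)\qquad\text{for all }\kappa\le\varepsilon.\tag{18}
$$

Return to $\kappa=\varepsilon$. After integration against $q$, each noise sum in (15) and (16) has the form $Z=\sum_r\eta_r\zeta_r^\top c_r$. Here $c_r$ is the integral of $q(u)(\theta_r-w_u)$ over the windows containing $r$, and $w_u$ is $\theta_s$ or $\mathbb E_s\theta_t$. Thus $c_r$ is known before round $r$, and $Z$ is a martingale.

The windows containing $r$ correspond to an interval of $u$ of length at most $\varepsilon$. Also,
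$$
\mathbb E\|\theta_r-w_u\|^2\le2\mathbb E\|\theta_r-\theta_s\|^2+2\mathbb ED_\varepsilon(u),\qquad \sum_{r=s}^{t-1}\eta_r\|\theta_r-\theta_s\|^2\le\frac4{u^2}\int_0^\varepsilon D_\kappa(u)\,d\kappa.
$$
Using Cauchy–Schwarz, (13), and (18), we obtain
$$
\begin{aligned}
\mathbb EZ^2&\le L^2\varepsilon\int_{2\varepsilon}^1q(u)^2\sum_{r=s}^{t-1}\eta_r^2\,\mathbb E\|\theta_r-w_u\|^2\,du\\
&\le O\Big(\frac{L^2\alpha}{\varepsilon^3}\Big)\int_{2\varepsilon}^1u\Big(\int_0^\varepsilon\mathbb ED_\kappa(u)\,d\kappa+\varepsilon\,\mathbb ED_\varepsilon(u)\Big)du=O(L^2\alpha Y).
\end{aligned}
$$
Since $\alpha\le\varepsilon^2$, we have $\mathbb E|Z|=O(Y\varepsilon)$. With (14) and (17), this places $\tilde G$ between two variables whose expected distances from $G$ are $O(Y\varepsilon)$. ∎

*Proof of Theorem 3.* The schedule of Algorithm 2 has $\eta_t=\alpha/u_t$, so Lemma 4 applies. A run lasts $\Theta(\Lambda\varepsilon^{-2}\ln^2(1/\varepsilon))$ rounds.

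Let $\mu$ be the bound in Lemma 4. The runs are independent. By Markov's inequality, for $\lambda\ge1$ a median errs by more than $\lambda\mu$ with probability at most $(4/\lambda)^{R/2}$. Since $P\le2^{R/2}$, some median does so with probability at most $(8/\lambda)^{R/2}$. Integrating, the expected largest error is at most $24\mu$. Thus $\mathbb EF_{\hat p}^*-\min_pF_p^*\le48\mu$. The last run is independent of $\hat p$ and adds at most $\mu$.

The excess risk during epoch $k$ is therefore $O((B^2+L^2)2^{-k})$. This includes $k=2$, where it is at most $LB$. A round $t$ in epoch $k$ satisfies $t=O(R\Lambda k^24^k)$ and $k=O(\ln(2t))$. Hence $2^{-k}=O(\sqrt{R\Lambda/t}\,\ln(2t))$, and summing over $t$ completes the proof. ∎

## IV. Hard instances and conclusions

We test the guarantees on explicit instances. Take $z_1(x)=(\sin2x,\cos2x)$ and $z_2(x)=(\sin x,\cos x)$, with $x\in\{0,\pi\}$. Only the second coordinate of a model matters, and we call it $\theta$. Both kernels predict $\theta$ at $0$. At $\pi$, the first predicts $\theta$ and the second predicts $-\theta$.

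Let $H$ be the Huber function with $H(0)=0$ and $H'(a)=\max\{-2,\min\{a,2\}\}$. The response $y$ encodes which of the cost functions below applies to a sample.

*Proof of Theorem 2.* We use Le Cam's two-point method [18] once for each term of (6). Let $\sigma>0$ be a small absolute constant, and suppose that $\eta\le\eta_1=\sigma^2/(J\Lambda^2)$.

*First term.* Node $i$ has zero cost. All other nodes observe $x=0$, with cost $H(a-3)$ in one instance and $H(a-5)$ in the other. For $t\le1/(4\eta)$, Lemma 1 keeps all local models in $[-1,1]$, where the gradients of the two instances agree.

Since $H(a-3)+H(a-5)\ge1$, each such round contributes at least $(J-1)/2$ to the regret averaged over the two instances. The optimal risk is zero, so later rounds contribute non-negatively.

*Second term.* Give $\lceil J/2\rceil$ nodes, including Node $i$, the input $0$ and cost $H(a-1)$. Their fraction is $\mu\in[1/2,2/3]$. Call the remaining nodes *probes*.

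Let $\psi$ be $0$ up to $1/2$, be $1$ from $3/4$ on, and be linear in between. Put $\ell_+(a)=1-2\psi(-a)$ and $\ell_-(a)=2\psi(a)-1$. In instance $\pm$, a probe observes $x=\pi$ and a cost that vanishes at $0$ and has derivative
$$
\sigma\xi+\beta\big(\omega H'(a)+\ell_\pm(a)\big),\qquad \beta=\sigma^2\sqrt{\eta/J}.
$$
The variables $\xi$ and $8\omega-1$ are drawn independently for each sample, with density $\cos^2(\pi v/2)$ on $[-1,1]$. For small $\sigma$, these costs satisfy the stated assumptions.

A probe's expected cost is $\beta r_\pm(a)$, where $r_\pm(a)=H(a)/8+\int_0^a\ell_\pm$. Direct calculation gives
$$
r_+(-1)=r_-(1)=-\tfrac3{16},\qquad r_++r_-\ge0,\qquad r_\pm\ge-\tfrac34.\tag{19}
$$

We first locate the iterates. While the local models lie in $[-1,3]$, each kernel's average obeys
$$
\theta_{t+1}-1=(1-\mu\eta)(\theta_t-1)\mp\frac{\eta\sigma}{J}\sum_{\text{probes }j}\xi_t^j+\eta b_t,\qquad |b_t|\le2\Lambda\eta+\beta,
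$$
where the sign depends on the kernel. Put $\vartheta_t=1-(1-\mu\eta)^{t-1}$. Solving this recursion and applying Lemma 1 gives, by induction on $t$,
$$
|\theta_{p,t}^j-\vartheta_t|\le\sigma+6\Lambda\eta+2\beta\le\tfrac18,\qquad \mathbb E(\theta_{p,t}^j-\vartheta_t)^2=O(\sigma^2\eta/J).\tag{20}
$$
In particular, all local models are at least $3/4$ after round $5/\eta$.

Next we bound what the gradients reveal. The function $\chi=(\ell_+-\ell_-)/2$ is even and $4$-Lipschitz. It equals $1$ on $[-1/2,1/2]$ and vanishes outside $(-3/4,3/4)$. Consider a probe whose two models are $a$ and $a'$. Its two gradients in instance $+$ equal those in instance $-$ after shifting $(\omega,\xi)$ by
$$
\Delta\omega=\frac{2(\chi(a)-\chi(a'))}{a+a'},\qquad \Delta\xi=\frac\beta\sigma\big(2\chi(a)-a\,\Delta\omega\big).
$$
We take $\Delta\omega=0$ if its numerator vanishes; otherwise, (20) gives $a+a'\ge3/8$. Thus $\Delta\omega=O(|a-a'|)$ and $\Delta\xi=O(\beta/\sigma)$. Both shifts vanish after round $5/\eta$.

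Normalize squared Hellinger distance as one minus the affinity. The square root of our density is Lipschitz and compactly supported, so the shift has squared distance $O(\Delta\omega^2+\Delta\xi^2)$. All other observations have the same conditional law in both instances. Let $S$ be the sum, over rounds, of the conditional squared distances. By (20), $\mathbb E_+S=O(\sigma^2)$.

Consider a hybrid law that follows instance $-$ until this sum would exceed $\sigma$, and follows instance $+$ afterwards. By backward induction, its affinity with instance $+$ is at least $1-\sigma$. It agrees with instance $-$ on histories with $S\le\sigma$. The total variation distance between the two instances is therefore at most
$$
\sqrt{2\sigma}+\Pr\nolimits_+(S>\sigma)\le\sqrt{2\sigma}+O(\sigma)\le\tfrac18.
$$

By (19), every predictor then has $\tfrac12\big(\mathbb E_+r_+(f_t^i(\pi))+\mathbb E_-r_-(f_t^i(\pi))\big)\ge-3/32$. In each instance, one kernel with $\theta=1$ attains $-3/16$ and has zero cost at the other nodes. The average regret is thus at least
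$$
\tfrac3{32}\lfloor J/2\rfloor\beta T\ge\sigma^2T\sqrt{J\eta}/32.
$$
Taking the worse of the two constructions proves (6).

For the estimation claim, note that $F_1^*\ge0$ in instance $+$ and $F_1^*\le-\beta/16$ in instance $-$, while $F_1(0)$ is the same. The total variation bound forces expected error $\Omega(\beta)$.

Finally, the bracket in (6) is always at least $(JT)^{2/3}$. If $\eta_1<\eta\le1$, multiply the costs constructed for $\eta_1$ by $\eta_1/\eta$. The iterates are then those of learning rate $\eta_1$, and the regret is at least $\eta_1\sigma^2T\sqrt{J\eta_1}/32$, which is linear in $T$. ∎

The same features show that the local weights of [1] can fail. Take three nodes, with costs $H(a-1)$ at $x=0$, $-a/16$ at $x=\pi$, and $a/8$ at $x=\pi$. For small $\eta$, the argument for (20) puts all models in $[3/4,9/8]$ after $O(1/\eta)$ rounds. After $O(1/\eta)$ more, the second node keeps weight at least $3/4$ on kernel 1. Its prediction at $\pi$ is then positive, so its network risk is non-negative, whereas $F_2^*\le-1/48$. Its regret is at least $T/16-O(1/\eta)$.

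Stationarity is also needed with a fixed learning rate. Give the probes zero cost until round $5/\eta$, and afterwards use $\beta=1/32$ and drop the term $\sigma\xi$. The two instances now produce identical observations. Together with the first construction, this forces regret $\Omega(JT)$ against the best fixed model for every $\eta\le\eta_1$.

In summary, omitting loss messages neither hides the network's loss nor prevents the nodes from finding the best kernel. With a fixed learning rate, the optimal regret has order $(JT)^{2/3}$, and restarts with an increasing learning rate bring it to nearly $\sqrt T$. Our converse uses two kernels and a purpose-built cost. It does not show that the logarithmic factors in Theorems 1 and 3 are necessary, and it does not exclude better rules for a particular known cost.

## References

[1] T. Ortega and H. Jafarkhani, "Gossiped and quantized online multi-kernel learning," *IEEE Signal Process. Lett.*, 2023, arXiv:2301.09848.

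[2] A. Koloskova, S. U. Stich, and M. Jaggi, "Decentralized stochastic optimization and gossip algorithms with compressed communication," *ICML*, 2019.

[3] F. Yan, S. Sundaram, S. V. N. Vishwanathan, and Y. Qi, "Distributed autonomous online learning: Regrets and intrinsic privacy-preserving properties," *IEEE Trans. Knowl. Data Eng.*, 2013.

[4] Y. Shen, S. Karimi-Bidhendi, and H. Jafarkhani, "Distributed and quantized online multi-kernel learning," *IEEE Trans. Signal Process.*, 2021.

[5] S. Hong and J. Chae, "Distributed online learning with multiple kernels," arXiv:2102.12733, 2021.

[6] J. Li, Z. Wu, Z. Xu, and I. King, "On the necessity of collaboration for online model selection with decentralized data," arXiv:2404.09494, 2024.

[7] P. M. Ghari and Y. Shen, "Personalized online federated learning with multiple kernels," *NeurIPS*, 2022.

[8] S. Yang, W. Yang, W. Jiang, Y. Wan, and L. Zhang, "Optimal regret for communication-efficient decentralized online learning," arXiv:2610.38334, 2026.

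[9] H. Zhou, X. Wang, C. Yao, M. Song, and Y. Wan, "Revisiting decentralized online convex optimization with compressed communication," arXiv:2607.01665, 2026.

[10] S. M. Kakade, S. Shalev-Shwartz, and A. Tewari, "Regularization techniques for learning with matrices," *J. Mach. Learn. Res.*, 2012.

[11] L. Ambrosio, N. Gigli, and G. Savaré, *Gradient Flows in Metric Spaces and in the Space of Probability Measures*. Birkhäuser, 2005.

[12] F. Zenke, B. Poole, and S. Ganguli, "Continual learning through synaptic intelligence," *ICML*, 2017.

[13] J. Lan, R. Liu, H. Zhou, and J. Yosinski, "LCA: Loss change allocation for neural network training," *NeurIPS*, 2019.

[14] O. Shamir and T. Zhang, "Stochastic gradient descent for non-smooth optimization: Convergence results and optimal averaging schemes," *ICML*, 2013.

[15] L. Zhang, P. A. Mykland, and Y. Aït-Sahalia, "A tale of two time scales," *J. Amer. Statist. Assoc.*, 2005.

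[16] R. Bassily, V. Feldman, C. Guzmán, and K. Talwar, "Stability of stochastic gradient descent on nonsmooth convex losses," *NeurIPS*, 2020.

[17] Y. Nesterov, *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

[18] A. B. Tsybakov, *Introduction to Nonparametric Estimation*. Springer, 2009.
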